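# The Optimal Approximation Factor in Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for covariate shift adaptation with a misspecified predictor usually require that the *importance*, the ratio of the test and training input densities, can be estimated consistently. Vapnik's principle suggests that less should suffice. In this paper, we determine exactly how much is needed. For every class of classifiers with finite VC dimension $V$ and every class of candidate importance functions bounded away from zero and infinity, we define a scale-sensitive dimension $d(\kappa)$ and its critical scale $\kappa^*$. A test risk within a factor $\alpha$ of the best in the class is asymptotically attainable if and only if $\alpha\ge(1+\kappa^*)/2$. For every $\alpha>1$, the minimax remainder is $\min\{1,(V+d(2\alpha-1))/n\}$, up to logarithms and an arbitrarily small change of scale. The optimum is attained by a one-step method that never estimates the importance. In contrast, two-step importance weighting can fail at any factor below $(\kappa^*)^2$, however large the sample. We also determine the optimal factor for general losses.

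## 1 Introduction

A predictor is often deployed on a population other than the one on which it was trained. Under *covariate shift* [1], the two populations have different input distributions and the same conditional distribution of the output. The standard remedy has two steps: estimate the importance, and then minimize the importance-weighted training loss [2–4].

Zhang, Yamane, Lu, and Sugiyama [5] questioned this design on the basis of *Vapnik's principle* [6], since estimating the importance may be harder than the prediction problem it is meant to serve. They learned the predictor and the weights jointly, and bounded the test risk by $\sqrt2$ times the best surrogate risk in the class plus $O_p(n^{-1/4})$. However, this guarantee assumes that the importance lies in a class of vanishing Rademacher complexity, in which case the importance can itself be estimated. The question behind their proposal therefore remains: *how much of the importance must be learnable for adaptation to succeed?*

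In this paper, we answer this question for every approximation factor. The answer is governed by a dimension $d(\kappa)$. It is the largest number of inputs, all in the disagreement region of two hypotheses, at which the candidate importance functions can vary independently by a factor $\kappa$. Let $\kappa^*$ be the scale above which this dimension is finite. Our results are as follows.

- The optimal factor in binary classification is exactly $(1+\kappa^*)/2$. For every factor $\alpha>1$, the dimension near the scale $2\alpha-1$ determines the minimax rate up to logarithms. Both statements hold for each individual pair of classes (Theorems 1–3).
- Two-step methods can fail at any factor below $(\kappa^*)^2$. Their disadvantage thus persists as the sample size tends to infinity (Theorem 4).
- For a general loss, the optimal factor is the value of a game played at a single input. For least squares, it is the Kantorovich constant of the critical scale (Theorem 5).

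In particular, the factor $\sqrt2$ is attainable in classification exactly when $\kappa^*\le2\sqrt2-1\approx1.83$. Below this resolution, the importance may be arbitrarily complicated.

## 2 Preliminaries

In this section, we formulate the problem and review related results.

### 2.1 Problem Formulation

Let $\mathcal F\subset\{-1,+1\}^{\mathcal X}$ have VC dimension $V<\infty$ and at least three elements. Let $\mathcal G\subset[1,B]^{\mathcal X}$ be any nonempty class. A *task* is a pair of distributions $p_{\rm tr}(x,y)$ and $p_{\rm te}(x,y)$ with a common conditional distribution of $y$, whose importance satisfies
$$r(x):=\frac{dp_{\rm te}}{dp_{\rm tr}}(x)=\frac{g(x)}{\mathbb E_{\rm tr}[g]}\qquad\text{for some }g\in\mathcal G .$$
The training input distribution and the conditional distribution are arbitrary. Note that $1/B\le r\le B$. We make the usual measurability assumptions, and singletons are measurable.

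A learner receives $n\ge2$ labeled training samples and $n$ unlabeled test samples, all independent. It may randomize, and it outputs a classifier $\widehat f$ that need not belong to $\mathcal F$. Write $R(f)=p_{\rm te}(f(x)\ne y)$ and $R^*=\inf_{f\in\mathcal F}R(f)$. For $\alpha\ge1$, define
$$\mathcal E_n(\alpha)=\inf_{\text{learners}}\ \sup_{\text{tasks}}\ \big\{\mathbb E R(\widehat f)-\alpha R^*\big\}.$$
The factor $\alpha$ is *attainable* if $\limsup_n\mathcal E_n(\alpha)\le0$. The case $\alpha=1$ is agnostic learnability under covariate shift.

### 2.2 Previous Work

Kernel mean matching [2], uLSIF [3], and RuLSIF [4] compute weights from the inputs alone. Discrepancy minimization [7] also uses the disagreement regions of $\mathcal F$, and the method of [5] uses the training losses. Recent analyses treat efficient algorithms [8] and doubly robust estimators [9, 10]. For linear functionals, Gu et al. [11] showed that the stochastic error of a nuisance model can be made to enter quadratically, while its approximation error enters linearly. These results give sufficient conditions and do not identify the factor attainable for a given pair $(\mathcal F,\mathcal G)$.

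On the negative side, Ben-David and Urner [12] showed that adaptation can require a sample size that grows with the domain. Zeng et al. [13] obtained nearly linear lower bounds for unrestricted discrete covariates by moment matching. Our lower bound builds on both ideas. It must additionally apply to an arbitrary $\mathcal G$ and preserve the exact factor.

Our method also uses several known ideas. Kim et al. [14] observed that a predictor calibrated against a class of reweightings can replace importance estimation. We use sleeping experts [15], the multiplicative update of [16], and defensive forecasting [17]. Our covering lemma follows the counting and disambiguation arguments of [18, 19]. Exact-scale characterizations for ordinary learning and uniform convergence were obtained recently in [20, 21]. The uncertainty about the labels that arises below has the form of Rosenbaum's sensitivity model [22]; see [23] for minimax regret under a related model. There the sensitivity parameter is assumed, whereas here it is determined by the complexity of $\mathcal G$. Finally, optimal approximation factors were studied for density estimation in [24].

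## 3 Proposed Method

In this section, we construct a one-step method and show that it is optimal.

### 3.1 One-step Approach

We begin with the dimension.

**Definition 1.** For $\kappa>1$, a finite set $S$ is *$\kappa$-shattered* if there is $a:S\to(0,\infty)$ such that, for every $S'\subset S$, some $g\in\mathcal G$ satisfies $g\ge\kappa a$ on $S'$ and $g\le a$ on $S\setminus S'$. Define
$$d(\kappa)=\sup\big\{|S|:\ S\text{ is $\kappa$-shattered and }S\subset\{f\ne f'\}\text{ for some }f,f'\in\mathcal F\big\},$$
$$\kappa^*=\inf\{\kappa>1:\ d(\kappa)<\infty\}\in[1,B].$$

Thus $d$ is the fat-shattering dimension of $\log\mathcal G$ within a single disagreement region. When it is finite, the importance can be enclosed in one of a small number of bands.

**Lemma 1.** *Let $1<\kappa_-<\kappa$. Let $A$ be a set of at most $n$ inputs with no $\kappa_-$-shattered subset larger than $d$. There is a set $\mathcal B_A$ of functions $a:A\to(0,B]$, with $\log|\mathcal B_A|\le C(1+d\log^2n)$, such that the importance of every task satisfies $a\le r\le\kappa a$ on $A$ for some $a\in\mathcal B_A$. Here $C$ depends only on $\kappa_-,\kappa,B$.*

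The proof is in Appendix A. The data need not reveal which band is correct, so our method guards against all of them at once.

Fix $\alpha>1$ and $1<\kappa_-<\kappa<2\alpha-1$. Choose an integer $m\ge1$ such that
$$\alpha_0:=1+\frac{\kappa-1}{2}\Big(1+\frac2m\Big)<\alpha .$$

First, we interleave the samples using independent fair coins $s_1,\dots,s_n\in\{0,1\}$. If $s_t=1$, let $(x_t,y_t)$ be the $t$-th training sample. If $s_t=0$, let $x_t$ be the $t$-th test input and $y_t$ its unobserved label. Put $T=\{t:s_t=0\}$.

Let $\mathcal F_n\subset\mathcal F$ contain one representative of each labeling of $x_1,\dots,x_n$. A *region* is a set
$$A(f;f_1,\dots,f_m)=\{t:\ f_j(x_t)\ne f(x_t)\text{ for some }j\},\qquad f,f_1,\dots,f_m\in\mathcal F_n .$$
An *expert* is a triple $e=(f,A,a)$, where $f\in\mathcal F_n$, $A$ is a region, and $a\in\mathcal B_A$ is given by Lemma 1 for the inputs indexed by $A$. All these objects depend only on $x_1,\dots,x_n$. A region contains no $\kappa_-$-shattered set larger than $m\,d(\kappa_-)$. By Sauer's lemma, the number $N$ of experts therefore satisfies
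$$\log N\le C\,(V+d(\kappa_-))\log^2n. \tag{1}$$

Next, we compute numbers $b_t(+1)$ and $b_t(-1)$ that will serve as lower bounds, on average, for the test error of each prediction at $x_t$. They have the form
$$b_t(\widehat y)=\frac{\kappa\,\theta_t^{\,\widehat y}-1}{\kappa^2-1}\in[0,1],\qquad \theta_t\in[1/\kappa,\kappa]. \tag{2}$$
Direct calculation, using $\theta_t+1/\theta_t\ge2$, gives
$$1-b_t(\widehat y)=\kappa\,\theta_t^{\,\widehat y}\,b_t(-\widehat y),\qquad \sqrt{b_t(+1)b_t(-1)}\le\frac1{\kappa+1}\le\frac{b_t(+1)+b_t(-1)}2. \tag{3}$$

Finally, we minimize a convex objective over distributions $\rho$ on $\mathcal F_n$. With $u_t(f)=\rho\{f':f'(x_t)=f(x_t)\}$, let
$$\widehat J(\rho)=\max_{f\in\mathcal F_n}\sum_{t\in T}\Big[(1-u_t(f))\big(1-2b_t(f(x_t))\big)-(\alpha_0-1)\big(1-u_t(f)^m\big)b_t(f(x_t))\Big]. \tag{4}$$
The first term bounds the excess error of $\rho$ over $f$. The second term credits errors that $f$ itself must make. Algorithm 1 gives the full procedure, with $\psi(z)=\max(z,\kappa z)$ and a step size $0<\eta\le1/(2\kappa B)$.

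> **Algorithm 1: One-step Adaptation without Importance Estimation**
>
> 1. Set $W_e\leftarrow1$ for every expert $e=(f,A,a)$.
> 2. For $t=1,\dots,n$:
>    - For $\widehat y=\pm1$, let $W(\widehat y)$ be the sum of $W_e\,a(x_t)$ over experts with $t\in A$ and $f(x_t)=\widehat y$.
>    - Let $\theta_t$ be $W(-1)/W(+1)$ clipped to $[1/\kappa,\kappa]$, with $0/0=1$. Define $b_t$ by (2).
>    - If $s_t=1$ and $t\in A$, set $U_{e,t}=a(x_t)\,\psi\big(b_t(f(x_t))-\mathbf 1[f(x_t)\ne y_t]\big)$. Otherwise set $U_{e,t}=0$.
>    - Update $W_e\leftarrow W_e(1+\eta U_{e,t})$.
> 3. Let $\widehat\rho$ minimize $\widehat J$, and output $\widehat f\sim\widehat\rho$.

The following lemma is the source of the factor $(1+\kappa)/2$.

**Lemma 2.** *For any numbers $b_t$ of the form (2), we have $\min_\rho\widehat J(\rho)\le0$.*

*Proof.* The sum in (4) is convex in $\rho$. By the minimax theorem, it suffices to show, for every $\rho$, that its average over $f\sim\rho$ is nonpositive.

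Fix $t$. Write $u=\rho\{f:f(x_t)=+1\}$, $b=b_t(+1)$, $b'=b_t(-1)$, and $S(u)=1+u+\dots+u^{m-1}$. The average of the $t$-th summand is
$$u(1-u)\Big[2(1-b-b')-(\alpha_0-1)\big(S(u)b+S(1-u)b'\big)\Big].$$
By (3), $(1-b)(1-b')=\kappa^2bb'$, and hence
$$2(1-b-b')=2(\kappa^2-1)bb'\le2(\kappa-1)\sqrt{bb'}.$$
Moreover, $1/S(u)=1-u+u^m/S(u)\le1-u+1/m$, so that $1/S(u)+1/S(1-u)\le1+2/m$. The inequalities between the arithmetic, geometric, and harmonic means give
$$S(u)b+S(1-u)b'\ge\frac{4\sqrt{bb'}}{1+2/m}.$$
The bracket is therefore nonpositive by the definition of $\alpha_0$. ∎

### 3.2 Theoretical Analysis

We first show that the numbers $b_t$ are valid lower bounds on every region. Let $L_A(f)$ count the indices $t\in A\cap T$ with $f(x_t)\ne y_t$.

**Lemma 3.** *For every task, with probability at least $1-1/n$, all $f\in\mathcal F_n$ and all regions $A$ satisfy*
$$\sum_{t\in A\cap T}b_t(f(x_t))\le L_A(f)+\Delta(A),\qquad \Delta(A):=2\eta\kappa^2B^2|A|+\frac{2\log(nN)}{\eta}.$$

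Lemmas 2 and 3 yield the following generalization bound.

**Theorem 1.** *Let $\alpha>1$ and $1<\kappa_-<2\alpha-1$. With a suitable constant step size, Algorithm 1 outputs $\widehat f\in\mathcal F$ such that, for every task,*
$$\mathbb ER(\widehat f)\le\alpha R^*+C\,\frac{(V+d(\kappa_-))\log^2n}{n},$$
*where $C$ depends only on $\alpha,\kappa_-,B$.*

Lemma 3 and Theorem 1 are proved in Appendix B. The next theorem shows that no learner can do substantially better for any pair of classes.

**Theorem 2.** *Let $\alpha\ge1$ and $\kappa_+>2\alpha-1$. For every $(\mathcal F,\mathcal G)$,*
$$\mathcal E_n(\alpha)\ge c\,\min\Big\{1,\ \frac{V+d(\kappa_+)}{n\log^4n}\Big\},$$
*where $c>0$ depends only on $\alpha,\kappa_+,B$.*

The proof is in Appendix C. Together, the two theorems give the characterization.

**Theorem 3.** *A factor $\alpha\ge1$ is attainable if and only if*
$$\alpha\ge\frac{1+\kappa^*}{2}.$$
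*In particular, agnostic learning under covariate shift is possible if and only if $d(\kappa)<\infty$ for every $\kappa>1$.*

*Proof.* Let $\alpha^*=(1+\kappa^*)/2$. For $\alpha>\alpha^*$, apply Theorem 1 with $\kappa_-\in(\kappa^*,2\alpha-1)$. Since $\mathcal E_n(\alpha^*)\le\mathcal E_n(\alpha)+\alpha-\alpha^*$, the factor $\alpha^*$ is attainable as well. For $\alpha<\alpha^*$, apply Theorem 2 with $\kappa_+\in(2\alpha-1,\kappa^*)$, for which $d(\kappa_+)=\infty$. ∎

As an example, consider a misspecified importance model. Let $\mathcal G_0\subset[1,B_0]^{\mathcal X}$ have pseudo-dimension $d_0<\infty$, and suppose that it is correct only up to a factor $\Gamma\ge1$:
$$\mathcal G=\{g:\ g_0\le g\le\Gamma g_0\text{ for some }g_0\in\mathcal G_0\}. \tag{5}$$
For $\kappa>\Gamma$, every $\kappa$-shattered set is pseudo-shattered by $\mathcal G_0$, so $d(\kappa)\le d_0$. When $\Gamma>1$, every finite set is $\Gamma$-shattered. Hence $\kappa^*=\Gamma$ whenever two hypotheses disagree on an infinite set.

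If $\Gamma<2\sqrt2-1$, Theorem 1 gives
$$\mathbb ER(\widehat f)\le\sqrt2\,R^*+O\big((V+d_0)\log^2n\,/\,n\big).$$
For $\Gamma=1$, this replaces the remainder $n^{-1/4}$ of [5] by $\log^2n/n$ in our setting. For $\Gamma>1$, the worst-case remainder in [5] does not vanish: the class $\mathcal G$ has nonvanishing Rademacher complexity, and using $\mathcal G_0$ leaves an additive approximation error.

## 4 Comparison with Two-step Approaches

In this section, we quantify the cost of separating the weights from the prediction problem.

A *two-step method* computes weights for the training samples from the training and test inputs. The rule may be randomized and may depend on $\mathcal G$ and $n$, but not on $\mathcal F$ or the labels. The method then minimizes the weighted training error over $\mathcal F$, breaking ties by a given ordering of $\mathcal F$. This covers every importance estimator of this kind, with any fixed flattening or clipping.

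**Theorem 4.** *Let $\Gamma>1$ and $1\le\alpha<\Gamma^2$. There is a class $\mathcal G$ of the form (5), with $\mathcal G_0$ finite, that has the following property. For every two-step method, there are a finite class $\mathcal F$ with $\kappa^*=\Gamma$ and a constant $c>0$ such that, for every $n$, some task has $\mathbb ER(\widehat f)\ge\alpha R^*+c$.*

By Theorem 3, the optimal factor for the same pair of classes is $(1+\Gamma)/2$.

*Proof.* Choose $\beta\in(1,\Gamma)$ and an integer $k\ge3$ with $(1-2/k)\beta\Gamma>\alpha$. Let $\mathcal X=\{1,\dots,k\}\times\mathbb N$, viewed as $k$ rows. Let $\mathcal G_0$ consist of the $k$ functions that equal $1$ on one row and $\beta$ elsewhere. Put $\bar g=(\beta+\Gamma)/2$, and choose a rational $\epsilon\in(0,1/2]$ so small that
$$v=\frac{\bar g-\epsilon}{1-\epsilon}\qquad\text{and}\qquad v'=\frac{\bar g-\epsilon\beta\Gamma}{1-\epsilon}$$
both lie in $[\beta,\Gamma]$.

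Take disjoint finite sets $I_n\subset\mathbb N$ such that $\epsilon|I_n|$ is an integer at least $4kn^2$. In each set $\{j\}\times I_n$, independently mark a uniformly random subset of size $\epsilon|I_n|$. Let $f_j$ equal $-1$ on the marked points of row $j$ and $+1$ elsewhere, and let $\mathcal F=\{f_1,\dots,f_k\}$.

For sample size $n$ and a row $j^*$, define a task as follows. All labels are $+1$, and the training inputs are uniform on $\{1,\dots,k\}\times I_n$. On row $j^*$, let $g=1$ at marked points and $g=v$ elsewhere. On the other rows, let $g=\beta\Gamma$ at marked points and $g=v'$ elsewhere. Then $g\in\mathcal G$, and its training mean is $\bar g$ on every row. Thus
$$R^*=R(f_{j^*})=\frac{\epsilon}{k\bar g},\qquad R(f_j)=\beta\Gamma R^*\quad(j\ne j^*).$$

The selected index $\widehat j$ depends only on the inputs, the marks of the training inputs, and the randomness of the method. The rows of all $2n$ inputs and the marks of the training inputs have a joint law that does not depend on $j^*$. Given the rows and marks of all inputs, a point is repeated with probability at most $1/k$. If none is repeated, then, after averaging over the marked sets, the positions are uniformly distributed among the distinct positions in those rows.

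Consequently, the information that determines $\widehat j$ is within total variation distance $1/k$ of a law that does not depend on $j^*$. For uniform $j^*$, this gives $\Pr(\widehat j=j^*)\le2/k$. For each $n$, fix the marks in block $I_n$ and a row $j^*$ for which this inequality holds. Then $\mathbb ER(\widehat f)\ge(1-2/k)\beta\Gamma R^*$, and $R^*>0$ does not depend on $n$. ∎

Algorithm 1 draws its output at random. If a single member of $\mathcal F$ must be good with high probability, an intermediate factor appears.

**Proposition 1.** *If $\alpha\ge\kappa^*$, then for all $\epsilon,\delta>0$ there are a sample size and a learner with outputs in $\mathcal F$ such that $\Pr(R(\widehat f)>\alpha R^*+\epsilon)\le\delta$ for every task. If $\mathcal F$ is finite, this is false for every $1\le\alpha<\kappa^*$.*

The proof is in Appendix E.

## 5 Extension to Regression and Multi-class Classification

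In this section, we determine the optimal factor for general losses.

Let $\widehat{\mathcal Y}$ and $\mathcal Y$ be compact metric spaces, and let $\ell:\widehat{\mathcal Y}\times\mathcal Y\to[0,1]$ be continuous. Define $R$ and attainability using $\ell$. For distributions $h$ on $\widehat{\mathcal Y}$ and $q$ on $\mathcal Y$, write $\ell(h,q)$ for the expected loss under $h\otimes q$.

For $\kappa\ge1$, let $\alpha_\ell(\kappa)$ be the infimum of all $\alpha\ge1$ with the following property: for every distribution $p$ on $\mathcal Y$, there is $h$ such that
$$\ell(h,q)\le\alpha\min_{\widehat y}\ell(\widehat y,q)\qquad\text{whenever }dq\propto\gamma\,dp\text{ with }1\le\gamma\le\kappa. \tag{6}$$
Define $\kappa_{\mathcal G}$ in the same way as $\kappa^*$, without the restriction to disagreement regions.

**Theorem 5.** *Suppose that $\mathcal F\subset\widehat{\mathcal Y}^{\mathcal X}$ contains the constant functions. Suppose also that, for each $\epsilon>0$, its sup-metric $\epsilon$-covering numbers on $n$ inputs are $e^{o(n)}$, uniformly over the inputs. Then a factor $\alpha\ge1$ is attainable if and only if $\alpha\ge\alpha_\ell(\kappa_{\mathcal G})$. Moreover,*
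$$\alpha_\ell(\kappa)=\begin{cases}\dfrac{1+\kappa}{2}&\text{for the zero-one loss with any finite number }(\ge2)\text{ of classes},\\[2mm] \dfrac{(1+\kappa)^2}{4\kappa}&\text{for the squared loss on }[0,1].\end{cases}$$

The proof is in Appendix D. The learner in this theorem may output a predictor outside $\mathcal F$. For least squares, the factor $\sqrt2$ is attainable exactly when $\kappa_{\mathcal G}+1/\kappa_{\mathcal G}\le4\sqrt2-2$, that is, up to $\kappa_{\mathcal G}\approx3.36$.

## 6 Conclusion

We determined the optimal approximation factor in covariate shift adaptation and, for binary classification, the minimax rate at every factor above one, up to logarithms and an arbitrarily small change of scale. The results give Vapnik's principle a quantitative form: attaining the factor $\alpha$ requires controlling the importance only within disagreement regions, and only at resolution $2\alpha-1$.

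Our analysis is statistical. Algorithm 1 maintains quasi-polynomially many experts, and we have not optimized the dependence on $B$. Efficient implementations and unbounded importance functions remain open.

## Appendix A. Proof of Lemma 1

We use one combinatorial lemma for both the upper and the lower bounds. Let $\Sigma$ be a finite alphabet with a symmetric, irreflexive relation called *conflict*. A *cube* in a nonempty set $H\subset\Sigma^D$ consists of a set of coordinates and a conflicting pair of symbols at each of them, such that every choice from these pairs occurs in some word of $H$. Its dimension is the number of coordinates, which may be zero.

**Lemma 4.** *If every cube in $H$ has dimension at most $d$, then $H$ can be partitioned into at most $2^{d\log_2^2(1+D|\Sigma|^2)}$ cells so that no two words in a cell conflict at any coordinate.*

*Proof.* Let $\nu(H)$ count the cubes, with $\nu(\emptyset)=0$. Then $1\le\nu(H)\le(1+D|\Sigma|^2)^d$. Let $H_{i,\sigma}$ consist of the words with symbol $\sigma$ at coordinate $i$. For conflicting $\sigma$ and $\sigma'$,
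$$\nu(H_{i,\sigma})+\nu(H_{i,\sigma'})\le\nu(H).$$
Indeed, a cube of either subset is a cube of $H$ that does not use $i$. A cube of both subsets gives an additional cube of $H$ by adjoining $i$ with the pair $\{\sigma,\sigma'\}$.

Call $\sigma$ *heavy* for $(H,i)$ if $\nu(H_{i,\sigma})>\nu(H)/2$. By the inequality, heavy symbols do not conflict.

Encode a word $w$ by scanning its coordinates, starting from $H'=H$. Whenever $w_i$ is not heavy for $(H',i)$, record $(i,w_i)$ and replace $H'$ by $H'_{i,w_i}$. Each record at least halves $\nu(H')$, and $H'$ always contains $w$. Hence there are at most $\log_2\nu(H)$ records, and at most $(1+D|\Sigma|)^{\log_2\nu(H)}$ codes. Two words with the same code pass through the same sets $H'$. At each coordinate, their symbols are equal or both heavy. The codes therefore define the required partition. ∎

*Proof of Lemma 1.* Put $\omega=(\kappa/\kappa_-)^{1/3}$. Encode $g$ by the word $(\lfloor\log_\omega g(x)\rfloor)_{x\in A}$. Let $j<j'$ conflict when $\omega^{j'}\ge\kappa_-\omega^{j+1}$. A cube gives a $\kappa_-$-shattered set with thresholds $\omega^{j+1}$, so Lemma 4 applies.

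Fix a cell, and let $j(x)$ be its smallest symbol at $x$. Every $g$ in the cell satisfies $\omega^{j(x)}\le g(x)\le\kappa_-\omega^{j(x)+2}$. If $\omega^i\le\mathbb E_{\rm tr}[g]<\omega^{i+1}$, then $a(x)=\omega^{j(x)-i-1}$ satisfies $a\le r\le\kappa a$. There are at most $1+\log_\omega B$ possible values of $i$. ∎

For the lower bounds, we need shattering functions whose precise values reveal essentially nothing about the rest of the pattern.

**Lemma 5.** *Let $S$ be a $\kappa$-shattered set of size $D\ge1$, let $x_0\in\mathcal X$, and let $Q=\lceil B/\xi\rceil$ with $0<\xi<1$. There are distinct points $x_1,\dots,x_k\in S$, where*
$$k\ge\frac{D-\log_2Q}{\log_2^2(1+4DQ^2)},$$
*and levels $a_0,a_i^\pm\in[1,B]$ with $a_i^+\ge\kappa a_i^-$, such that the following holds. For every $u\in\{\pm1\}^k$, some $g\in\mathcal G$ is within $\xi$ of $a_0$ at $x_0$ and within $\xi$ of $a_i^{u_i}$ at each $x_i$. After keeping at least $k/Q^2$ of the points, the levels $a_i^\pm$ can be taken independent of $i$.*

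*Proof.* Partition $[1,B]$ into at most $Q$ intervals of length at most $\xi$. Choose a shattering function $g_u$ for each $u\in\{\pm1\}^S$. Keep at least $2^D/Q$ patterns for which $g_u(x_0)$ lies in a common interval, and take $a_0$ in that interval.

Encode each kept pattern by the word whose symbol at $x$ is the sign $u(x)$ together with the interval containing $g_u(x)$. Let two symbols conflict when their signs differ. Any two of these words conflict somewhere, so each cell in Lemma 4 is a singleton. Hence there is a cube of the stated dimension. For each of its symbols, take as the level a value $g_u(x_i)$ that produces the symbol. For the last assertion, keep the points with the most common pair of intervals and use the levels of one of them. ∎

We call these exact-level functions *ideal*. For a fixed training distribution on these points, replacing an ideal function by its approximation in $\mathcal G$ changes the test distribution by at most $\xi$ in total variation, because both functions are at least one. It therefore changes $\mathbb ER(\widehat f)-\alpha R^*$ by at most $(n+1+\alpha)\xi$.

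## Appendix B. Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* If $s_t=1$ and $y_t=y$, then (3) gives
$$\sum_eW_eU_{e,t}=\kappa b_t(y)W(y)-(1-b_t(-y))W(-y)=\kappa b_t(y)\big[W(y)-\theta_t^{-y}W(-y)\big].$$
The bracket is zero when no clipping occurs, and it is negative when $W(-y)>\kappa W(y)$. In the remaining case, $\theta_t^{\,y}=1/\kappa$ and $b_t(y)=0$. Thus $\sum_eW_e$ never increases, and $W_e\le N$ throughout. Since $|U_{e,t}|\le\kappa B$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, every expert satisfies
$$\sum_tU_{e,t}\le\eta\kappa^2B^2|A|+\frac{\log N}{\eta}. \tag{7}$$

Now condition on $x_1,\dots,x_n$. All the variables $s_t$ and $y_t$ are then independent, and $\Pr(s_t=0)=r(x_t)\Pr(s_t=1)$. Call an expert *valid* if $a\le r\le\kappa a$ on $A$. For a valid expert and $t\in A$, put
$$z_t=b_t(f(x_t))-\mathbf 1[f(x_t)\ne y_t],\qquad D_t=(1-s_t)z_t-U_{e,t}.$$
Given the past and $y_t$, the mean of $D_t$ is
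$$\Pr(s_t=1)\,\big[r(x_t)z_t-a(x_t)\psi(z_t)\big]\le0. \tag{8}$$
Also $|D_t|\le\kappa B$. By Hoeffding's lemma, Markov's inequality, and a union bound, with probability at least $1-1/n$ all valid experts satisfy
$$\sum_{t\in A}D_t\le\frac{\eta\kappa^2B^2|A|}{2}+\frac{\log(nN)}{\eta}.$$
By Lemma 1, every pair $(f,A)$ belongs to a valid expert. Adding (7) proves the lemma. ∎

*Proof of Theorem 1.* Fix $f^*\in\mathcal F$ with $R(f^*)\le R^*+1/n$, and identify it on the sample with its representative in $\mathcal F_n$. Let $L(f)$ count the errors of $f$ on $T$, and put $A_f=A(f^*;f,\dots,f)$. On the event of Lemma 3,
$$L(f)-L(f^*)=|A_f\cap T|-2L_{A_f}(f^*)\le\sum_{t\in A_f\cap T}\big(1-2b_t(f^*(x_t))\big)+2\Delta(A_f).$$
For $A'=A(f^*;f_1,\dots,f_m)$, we also have
$$L(f^*)\ge\sum_{t\in A'\cap T}b_t(f^*(x_t))-\Delta(A').$$
Draw $f,f_1,\dots,f_m$ independently from $\widehat\rho$. Then $t\in A_f$ with probability $1-u_t(f^*)$, and $t\in A'$ with probability $1-u_t(f^*)^m$. Moreover, the mean of $|A'|$ is at most $m$ times that of $|A_f|$. Averaging the two inequalities and combining them gives
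$$\mathbb E_{\widehat\rho}L(f)-\alpha_0L(f^*)\le\widehat J(\widehat\rho)+C\eta\,\mathbb E_{\widehat\rho}|A_f|+\frac{C\log(nN)}{\eta}. \tag{9}$$
Here and below, $C$ does not depend on $\eta$. By Lemma 2, $\widehat J(\widehat\rho)\le0$.

We use the following consequence of the relative VC inequalities [25, Theorem 5.1]. For a class of events of VC dimension at most $V$, with $V\ge1$, with probability at least $1-1/n$ every event $E$ in the class satisfies
$$|P_n(E)-P(E)|\le\eta P(E)+\frac{CV\log n}{\eta n}. \tag{10}$$
The triples $(x_t,s_t,y_t)$ are i.i.d. Apply (10) to the events $\{s=0,\ f(x)\ne y\}$, which have probability $R(f)/2$. Apply it also to the events $\{f(x)\ne f^*(x)\}$, which have probability at most $B(R(f)+R(f^*))$.

Write $\bar R=\mathbb E_{\widehat\rho}R(f)$. By (1), (9), and (10), with probability at least $1-3/n$,
$$(1-C\eta)\bar R\le(\alpha_0+C\eta)R(f^*)+\frac{C(V+d(\kappa_-))\log^2n}{\eta n}.$$
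Choose the constant $\eta$ so small that $C\eta\le1/2$ and $(\alpha_0+C\eta)/(1-C\eta)\le\alpha$. Taking expectations completes the proof. ∎

## Appendix C. Proof of Theorem 2

**The term involving $V$.** There are a point $x_0$ and $\max(V-1,1)$ other points that are shattered by hypotheses agreeing at $x_0$. For $V=1$, this uses $|\mathcal F|\ge3$. Give each of the other points test mass $\min\{1/V,1/(2Bn)\}$ and an independent uniform label. Put the remaining mass on $x_0$ with the common label.

Fix any $g\in\mathcal G$ and take $p_{\rm tr}\propto p_{\rm te}/g$. Then $R^*=0$, and each of the other points is absent from the training sample with probability at least $1/2$. Hence
$$\mathcal E_n(\alpha)\ge c\min\{1,V/n\}.$$
It remains to obtain the term involving $d:=d(\kappa_+)$. By the bound just proved, we may assume that $n$ is large and that $d\ge\log^4n$.

**Choice of points.** There are $f_+,f_-\in\mathcal F$ that agree at some point $x_0$ and disagree on a $\kappa_+$-shattered set of size $D$, where $\frac12\min(d,n^2)\le D\le n^2$. Indeed, suppose that the pair given by Definition 1 disagrees everywhere. A third hypothesis then agrees somewhere with each of them, and it disagrees with one of them on at least half of the shattered set.

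Lemma 5 with $\xi=n^{-3}$ gives $k\ge cD/\log^2n$ points. We work with ideal functions, at a cost of $O(n^{-2})$.

**Matching moments.** Let $\epsilon\in(0,1/2]$ be a small constant. Put
$$M=\lceil\log n\rceil,\qquad h=\frac1{(2+2B)M^2},\qquad\lambda_0=\epsilon h,\qquad\lambda_l=l^2h\quad(1\le l\le M).$$
Let $P_l$ be the Lagrange basis polynomials for the nodes $\lambda_1,\dots,\lambda_M$. Define $c_0=1$ and $c_l=-(\lambda_0/\lambda_l)^2P_l(\lambda_0)$. Interpolation of $\lambda^{j-2}$ gives
$$\sum_{l=0}^Mc_l\lambda_l^j=0\qquad(2\le j\le M+1). \tag{11}$$
Furthermore,
$$|P_l(\lambda_0)|\le\prod_{j\ne l}\frac{j^2}{|j^2-l^2|}=\frac{2(M!)^2}{(M-l)!\,(M+l)!}\le2 .$$
Thus $|c_l|\le2\epsilon^2/l^4$ for $l\ge1$. Consequently $\pi:=1/\sum_{l\ge0}|c_l|$ lies in $[1/2,1]$, and
$$\sum_{l\ge1}|c_l|\lambda_l\le4\epsilon\lambda_0,\qquad\sum_{l\ge0}|c_l|\lambda_l^2\le(1+2M)\lambda_0^2. \tag{12}$$

**A random task.** Draw a uniform sign $\sigma$. Independently for each $i=1,\dots,k$, draw a type $l_i$ with $\Pr(l_i=l)=\pi|c_l|$ and an independent uniform sign $u_i$. Set
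$$\mu_i=\lambda_{l_i},\qquad g_i=a_i^{u_i},\qquad y_i=\sigma\operatorname{sign}(c_{l_i})\,u_i\,f_+(x_i).$$
At $x_0$, set $\mu_0=2n$, $g_0=a_0$, and $y_0=f_+(x_0)$. The training and test masses are proportional to $\mu_i$ and $\mu_ig_i$, respectively.

On points of type zero, $f_\sigma$ errs exactly where the importance is low. By (12), the other types carry little mass. Their role is to hide $\sigma$.

Give the learner independent counts $N_i\sim\operatorname{Poi}(\mu_i)$ and $N_i'\sim\operatorname{Poi}(\mu_ig_i)$, together with $y_i$ whenever $N_i\ge1$. Both total counts have mean at least $2n$. Except with probability $2e^{-n/4}$, the learner can therefore extract $n$ i.i.d. samples of each kind. It suffices to prove the bound in this experiment.

**The sign is hidden.** Given $\sigma$, the observations at different points are independent, and the law of the observation at $x_0$ does not depend on $\sigma$. Fix $i\ge1$. Outcomes with $N_i=0$ have the same probability under both signs. For $N_i=j\ge1$, $N_i'=j'$, and either label, the two probabilities differ by $\pm\frac\pi2\sum_lc_l\Phi_{jj'}(\lambda_l)$, where
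$$\Phi_{jj'}(\lambda)=\frac{e^{-\lambda}\lambda^j}{j!}\cdot\frac{e^{-a_i^+\lambda}(a_i^+\lambda)^{j'}-e^{-a_i^-\lambda}(a_i^-\lambda)^{j'}}{j'!}.$$
Both factors vanish at zero, so the Taylor terms of orders $0$ and $1$ vanish. The terms of orders $2,\dots,M+1$ cancel by (11). The absolute coefficients of order $s$, summed over $j$ and $j'$, total at most $2(2+2B)^s/s!$.

Since $\lambda_l\le1/(2+2B)$, the total variation distance at one point is at most $2/(M+2)!$. For any collection of the points, it is thus at most $\delta_n:=2n^2/(M+2)!=o(1)$.

**The risk.** Put
$$Z=\sum_{i=0}^k\mu_ig_i,\qquad X=\sum_{i=1}^k\mu_ig_i\big(\mathbf 1[\widehat f(x_i)\ne y_i]-\alpha\mathbf 1[f_\sigma(x_i)\ne y_i]\big).$$
Then $R(\widehat f)-\alpha R^*\ge X/Z$.

Condition on $l_i=0$ and on $u_i$. With probability at least $1-\epsilon$, we have $N_i=N_i'=0$. On this event, predicting $y_i$ amounts to predicting $\sigma$ from the other points, which fails with probability at least $(1-\delta_n)/2$. Using (12) for the other types, we obtain
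$$\mathbb EX\ge\pi\lambda_0\sum_{i=1}^k\Big[(1-\epsilon)(1-\delta_n)\frac{a_i^++a_i^-}{4}-\alpha\frac{a_i^-}{2}-4\alpha B\epsilon\Big].$$
Recall that $a_i^+\ge\kappa_+a_i^-$, $a_i^-\ge1$, and $(1+\kappa_+)/2>\alpha$. For small $\epsilon$ and large $n$, it follows that $\mathbb EX\ge ck\lambda_0$.

By (12), $\mathbb EZ\le B(2n+3k\lambda_0)$ and $\operatorname{Var}Z\le kB^2(1+2M)\lambda_0^2$. Since $k\ge c\log^2n$, we have $\sqrt{\operatorname{Var}Z}=o(k\lambda_0)$. Finally, $|X|\le\alpha Z$ gives
$$\mathbb E\frac XZ\ge\frac{\mathbb EX-\alpha\sqrt{\operatorname{Var}Z}}{\mathbb EZ}\ge c\,\frac{k\lambda_0}{n+k\lambda_0}\ge c'\min\Big\{1,\frac{d}{n\log^4n}\Big\}.$$
The right-hand side is at least $c'/n$, so it dominates the errors from the ideal functions and from Poisson sampling. ∎

## Appendix D. Proof of Theorem 5

Let $\kappa\le\kappa'$. Any $\gamma'$ with values in $[1,\kappa']$ lies between $\gamma:=\min(\gamma',\kappa)$ and $(\kappa'/\kappa)\gamma$. Hence
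$$\alpha_\ell(\kappa)\le\alpha_\ell(\kappa')\le(\kappa'/\kappa)\,\alpha_\ell(\kappa).$$
Since $\alpha_\ell(1)=1$, the function $\alpha_\ell$ is finite and continuous.

**Sufficiency.** As in Theorem 3, it suffices to treat $\alpha>\alpha_\ell(\kappa)$ with $\kappa>\kappa_{\mathcal G}$. Interleave the samples as before. The experts are now pairs $(f,a)$. Here $f$ ranges over a cover that approximates the losses of $\mathcal F$ on the inputs within $\epsilon$, and $a$ ranges over the bands of Lemma 1 for all the inputs. Their number $N$ satisfies $\log N=o(n)$.

At time $t$, choose a distribution $h_t$ such that
$$\sum_eW_e\,a(x_t)\,\psi\big(\ell(h_t,y)-\alpha\ell(f(x_t),y)\big)\le0\qquad\text{for every }y.$$
Such a choice exists by the minimax theorem. The expression is continuous and convex in $h_t$. For every distribution $p$ of $y$, the distribution $h$ in (6) makes the mean of each term nonpositive, because
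$$\mathbb E_p\psi(z)=\max_{1\le\gamma\le\kappa}\mathbb E_p[\gamma z]. \tag{13}$$

Update the weights as in Algorithm 1, with $U_{e,t}=s_t\,a(x_t)\,\psi(\ell(h_t,y_t)-\alpha\ell(f(x_t),y_t))$. Let $\eta\to0$ slowly enough that $\log N/\eta=o(n)$. The arguments for (7) and (8), applied to a valid expert approximating any fixed $f^*\in\mathcal F$, give
$$\frac2n\sum_t\mathbb E\big[(1-s_t)\ell(h_t,y_t)\big]\le\alpha\big(R(f^*)+\epsilon\big)+o(1),$$
uniformly over tasks.

The learner chooses $t$ uniformly. To predict at a new input $x$, it substitutes $x$ for $x_t$, runs this procedure, and draws from $h_t$. Since $h_t$ depends only on the inputs and on observations before time $t$, the expected test risk equals the left-hand side above. Letting $\epsilon\to0$ proves sufficiency.

**Necessity.** Let $1\le\alpha<\alpha_\ell(\kappa_{\mathcal G})$. Choose $1<\kappa<\kappa_{\mathcal G}$ with $\alpha<\alpha_\ell(\kappa)$, and a distribution $p$ for which no $h$ satisfies (6). The open sets $\{h:\ell(h,q)>\alpha\ell(\widehat y,q)\}$, with $q$ as in (6), cover the compact space of distributions $h$. By a finite subcover and the minimax theorem, there are finitely many pairs $(q_j,\widehat y_j)$ and probabilities $w_j$ such that
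$$\sum_jw_j\big[\ell(h,q_j)-\alpha\ell(\widehat y_j,q_j)\big]\ge c>0\qquad\text{for every }h. \tag{14}$$
Write $dq_j\propto\gamma_j\,dp$ with $1\le\gamma_j\le\kappa$.

Fix $n$. For arbitrarily small $\xi$, Lemma 5 provides arbitrarily many points $x_1,\dots,x_k$ with common levels $a^+\ge\kappa a^-$. Define a random task for each $j$ as follows. The training inputs are uniform on these points. Independently for each $i$, draw a label $y_i\sim p$, and then draw $g_i\in\{a^-,a^+\}$ with conditional mean $a^-\gamma_j(y_i)$.

Consider the $n$ training draws, the $n$ test draws, and one further test draw used for evaluation. Relative to uniform sampling, each test draw has density $g_i/\bar g$, where $\bar g=k^{-1}\sum_ig_i$. As $k\to\infty$, we may replace $\bar g$ by its mean and discard repeated points, at a cost of $o(1)$ in total variation. In the resulting law, the inputs are uniformly random distinct points, the training labels are i.i.d. from $p$, and the evaluation label has law $q_j$. These three components are independent.

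The prediction at the evaluation point therefore has a law $h$ that does not depend on $j$. The learner's expected risk is $\ell(h,q_j)+o(1)$, while that of the constant $\widehat y_j$ is $\ell(\widehat y_j,q_j)+o(1)$. Letting $k\to\infty$ and $\xi\to0$, we conclude from (14) that $\mathcal E_n(\alpha)\ge c$ for every $n$.

**Values of $\alpha_\ell$.** For the lower bounds, take $p$ uniform on two labels, which are $0$ and $1$ for the squared loss. Let $q_\pm$ have odds $\kappa^{\pm1}$. For the zero-one loss, every $h$ has average loss at least $1/2$ over $q_\pm$, while the optimum for each is $1/(1+\kappa)$. For the squared loss, the corresponding values are $1/4$ and $\kappa/(1+\kappa)^2$.

For the upper bound with the squared loss, predict $\mathbb E_py$. The density $w=dp/dq$ takes values in an interval $[v,\kappa v]$. Taking the mean of $(w-v)(\kappa v-w)\ge0$ gives
$$\mathbb E_qw^2\le(1+\kappa)v-\kappa v^2\le\frac{(1+\kappa)^2}{4\kappa}.$$
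By the Cauchy–Schwarz inequality,
$$\mathbb E_q(y-\mathbb E_py)^2=\operatorname{Var}_qy+\operatorname{Cov}_q(w,y)^2\le\mathbb E_qw^2\cdot\operatorname{Var}_qy .$$

For the zero-one loss, let $\alpha=(1+\kappa)/2$. By (13) and the minimax theorem, it suffices to find, for each distribution $u$ of $\widehat y$, a distribution $h$ with
$$\kappa u_y(1-h_y)+(1-u_y)(1-h_y-\alpha)\le0\qquad\text{for every }y .$$
This means $h_y\ge\phi(u_y)$, where $\phi(u)=1-\alpha(1-u)/(1+(\kappa-1)u)$. The function $\phi$ is concave and at most one, with $\phi(1/2)=1/2$ and $\phi'(1/2)=\kappa/\alpha\ge1$. The sum of $\phi(u_y)$ over any $j\ge2$ labels is therefore at most $j/2+(\kappa/\alpha)(1-j/2)\le1$. Hence $\sum_y\max(\phi(u_y),0)\le1$, and the required $h$ exists. ∎

## Appendix E. Proof of Proposition 1

Since $R^*\le1$, it suffices for the first claim to treat $\alpha>\kappa^*$. Choose $\kappa^*<\kappa_-<\kappa<\alpha$, and run Steps 1 and 2 of Algorithm 1 with $m=1$. Output a minimizer $\widehat f\in\mathcal F_n$ of $\sum_{t\in T}b_t(f(x_t))$.

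Take $f^*$ as in Appendix B, and let $A=A(f^*;\widehat f)$. By Lemma 3, the minimality of $\widehat f$, and (3),
$$L_A(f^*)+\Delta(A)\ge\sum_{t\in A\cap T}b_t(f^*(x_t))\ge\sum_{t\in A\cap T}\frac{b_t(+1)+b_t(-1)}2\ge\frac{|A\cap T|}{1+\kappa}.$$
Since $L_A(\widehat f)=|A\cap T|-L_A(f^*)$, we obtain $L(\widehat f)\le\kappa L(f^*)+(1+\kappa)\Delta(A)$. Applying (10) as in Appendix B gives $R(\widehat f)\le\alpha R^*+O(\log^2n/n)$ with probability at least $1-3/n$.

For the second claim, let $\mathcal F$ be finite and $\alpha<\kappa<\kappa^*$. By the pigeonhole principle, there are arbitrarily large $\kappa$-shattered sets on which every hypothesis is constant and both constants occur. On these sets, use the construction of Appendix D with $p$ uniform and with $q_\pm$ having odds $\kappa^{\pm1}$.

For fixed $n$, as $k\to\infty$ and $\xi\to0$, the total variation distance between the two laws of the data tends to zero. The risks of the two constants converge in probability to $1/(1+\kappa)$ and $\kappa/(1+\kappa)$, with their roles exchanged between the two cases. In one of the cases, the learner selects the worse constant with probability at least $1/2-o(1)$. The guarantee therefore fails for $\epsilon=(\kappa-\alpha)/(2+2\kappa)$ and $\delta=1/3$. ∎
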